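\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vcd}{\mathrm{VCdim}}
\newcommand{\vco}{\mathrm{VC_{o}}}
\newcommand{\vcao}{\mathrm{VC_{ao}}}
\newcommand{\vcda}{\mathrm{VC_{da}}}
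\newcommand{\eda}{\varepsilon_{\mathrm{DA}}}
\newcommand{\Lo}{\Lambda^{\mathrm{o}}}

\title{The Exact Error Rate of Data Augmentation and ERM\\ under Arbitrary Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cropping, blurring or slightly perturbing an image usually leaves its label unchanged. Data augmentation (DA) exploits this by running empirical risk minimization (ERM) on the training set together with its transformed copies. Shao, Montasser and Blum bounded the sample complexity of DA for groups of transformations and asked how to treat transformations that do not form a group. We determine the worst-case error of DA for every hypothesis class and every set of transformations, whenever some hypothesis fits the augmented data. Let $\Lambda(m)$ be the logarithm of a growth function in which a pattern with $k$ mistakes counts only $2^{-k}$. With $m$ examples and confidence $1-\delta$, the error is $\Theta(\min\{1,(\Lambda(m)+\ln(1/\delta))/m\})$, with universal constants. Whenever DA learns at a rate slower than $1/m$, its error is $(1+o(1))\Lambda(m)/m$. With no transformations, this closes the logarithmic gap in the classical analysis of ERM separately for each class. For example, the worst-case error of ERM for halfspaces in $\R^n$, $n\ge2$, is $(\lfloor n/2\rfloor+o(1))\ln m/m$. We also find the optimal rate for ensembles of DA learners, bound the error of DA when invariance is only approximate, and characterize the minimax rate under invariances with bounded label noise.
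\end{abstract}

\section{Introduction}

One often knows in advance that certain changes to an instance should not affect its label. A photograph of a bird still shows a bird after it is cropped, blurred or slightly perturbed. Data augmentation (DA) uses this knowledge by running empirical risk minimization (ERM) on the training examples and their transformed copies. Adversarial training is the case in which the copies fill a ball around each example.

\citet{SMB22} studied DA in the PAC model when the transformations form a group. They bounded its sample complexity by the VC dimension across orbits, and showed that some classes nearly attain this bound. Crops and perturbations do not form groups, and they left that case open. A complete answer faces a second obstacle. If the only transformation is the identity, DA is ERM. For a class of VC dimension $d$, the worst-case error of ERM is of order between $d/m$ and $d\ln(em/d)/m$, and the VC dimension does not say where. We therefore ask:
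\begin{center}
\textit{What is the error of DA for a given class and an arbitrary set of transformations?\\
How much of this error can be removed by combining several DA learners?}
\end{center}
We consider three settings.
\begin{itemize}
\item[(i)] Invariantly realizable setting: some hypothesis is correct on the natural data and on all their transformed copies.
\item[(ii)] Relaxed realizable and agnostic settings: the best hypothesis may fail on some transformed copies, or on the natural data.
\item[(iii)] Probabilistic labels: the labels of an invariant hypothesis are corrupted by bounded noise.
\end{itemize}
No algebraic assumption is made on the transformations.

\textbf{Main contributions}
First, we introduce the \emph{discounted entropy} $\Lambda(m)$ (Definition~\ref{def:lambda}) and show that it determines the error of DA in setting (i). The characterization holds up to universal constants for every class, transformation set, sample size and confidence level. It is asymptotically exact whenever DA learns at a rate slower than $1/m$. To our knowledge, both statements are new even for ordinary ERM. Second, we identify a dimension (Definition~\ref{def:vcda}) that is finite exactly when DA learns, and that gives the optimal rate for majority votes of DA learners. Third, we extend the upper bound to setting (ii). Finally, we show that an invariant version of $\Lambda$ gives the minimax rate in setting (iii). Section~\ref{sec:results} collects the statements.

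\textbf{Related work}
The closest work on DA is that of \citet{SMB22}, whose model we use. \citet{CDL20} analyze DA when the distribution is approximately invariant under a group, and \citet{BLM26} give information-theoretic bounds. \citet{RXYDL19} give examples in which adversarial training harms natural accuracy. For the \emph{robust} risk, VC classes are improperly learnable \citep{MHS19}, with sample complexity linear in the VC dimension \citep{M26,HS26}. Here we measure the natural risk, and the VC dimension may be infinite.

For ERM, the classical upper bound is due to \citet{VC74} and \citet{BEHW89}, and the lower bound to \citet{EHKV89}. The logarithm is needed for some classes \citep{HLW94,AO07}, and \citet{KPW92} studied the best leading constant that holds uniformly over classes of dimension $d$. Class-dependent upper bounds have been obtained from capacity functions \citep{GK06} and from the star number $s$ \citep{H16b}. The latter work shows that ERM has rate $O(1/m)$ exactly when $s<\infty$. Its lower and upper bounds on $m$ times the error have orders $d+\ln\min\{s,m\}$ and $d\ln(e\min\{s,m\}/d)$. The closest work to ours is that of \citet{ZH18}, who bound the error of ERM by a fixed point of local packing numbers. They also prove a minimax lower bound under label noise. That bound uses a regularity condition on the class and vanishes in the noiseless case. Our lower bound needs neither noise nor regularity. Upper bounds in which training and testing use different criteria also occur for partial concept classes \citep{AHHM21,BCT25} and for margins \citep{LS25}.

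Several of our tools are adapted from earlier work. The exchange argument in Lemma~\ref{lem:moment} is related to the moment calculation of \citet{CG08} and the encoding argument of \citet{ALWZ21}. Lemmas~\ref{lem:discount} and~\ref{lem:shallow} are weighted relatives of the sampling arguments of \citet{CS89} and \citet{H95}, and of the shallow packing lemma \citep{DEG16,M16}. The lower bound uses a random partition in the manner of \citet{EK68}, and the planting method \citep{AC08}. The voting scheme in Theorem~\ref{thm:vote} and its induction are those of \citet{H16a}, who built on \citet{S15}.

\textbf{Notation}
We write $[n]=\{1,\dots,n\}$ and $\err_\cD(h)=\Pr_{(x,y)\sim\cD}(h(x)\ne y)$. For numbers $j_1,\dots,j_k$ and $J\subseteq[k]$, let $j(J)=\sum_{i\in J}j_i$. When a sample is used as a set, repetitions are removed. Implicit constants are universal, except in statements about a fixed class as $m\to\infty$. We make the usual measurability assumptions. All lower bounds use finitely supported distributions.

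\section{Problem setup}\label{sec:setup}

Let $\cX$ be an instance space, $\cY=\{0,1\}$, and $\cH\subseteq\cY^\cX$ a nonempty class.

\textbf{Arbitrary transformations}
Let $\cG$ be any set of maps $\cX\to\cX$ that contains the identity, and put $\cG x=\{gx: g\in\cG\}$. Every assignment of a set containing $x$ to each $x$ arises in this way. A hypothesis $h$ is \emph{invariant} at $x$ if it is constant on $\cG x$. It \emph{fits} an example $(x,y)$ if it equals $y$ on all of $\cG x$, and it \emph{errs} on $(x,y)$ if $h(x)\neq y$. A hypothesis cannot both fit and err on an example, but it can do neither.

A set of examples is \emph{fittable} if some $h\in\cH$ fits all of them. A distribution is \emph{invariantly realizable} if some $h^*\in\cH$ fits almost every example.

\textbf{Data augmentation}
A \emph{DA learner} is any map from samples to $\cH$ that fits its input whenever the input is fittable. As is customary for ERM, a guarantee for DA must hold however ties are broken.

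\begin{definition}[Error of DA]\label{def:error}
Let $\eda(m,\delta)$ be the least $\epsilon\ge0$ such that
\[
\Pr_{S\sim\cD^m}\big(\err_\cD(\cA(S))\le\epsilon\big)\ge1-\delta
\]
for every DA learner $\cA$ and every invariantly realizable $\cD$. The sample complexity of DA is $\cM(\epsilon,\delta)=\min\{m\ge1:\eda(m,\delta)\le\epsilon\}$.
\end{definition}

Our complexity measures count the following patterns.

\begin{definition}[Error patterns]\label{def:patterns}
For a finite fittable set $Z$, let
\[
\cP(Z)=\{A\subseteq Z:\ \text{some $h\in\cH$ errs on all of $A$ and fits all of $Z\setminus A$}\}.
\]
\end{definition}

A hypothesis that neither fits nor errs on some example of $Z$ contributes no pattern.

\begin{definition}[Discounted entropy]\label{def:lambda}
The discounted entropy of $(\cH,\cG)$ is
\[
\Lambda(m)=\max_{Z\text{ fittable},\ |Z|\le m}\ \ln\sum_{A\in\cP(Z)}2^{-|A|}.
\]
\end{definition}

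\begin{definition}[Augmentation dimension]\label{def:vcda}
The augmentation dimension $\vcda(\cH,\cG)$ is the supremum of $|Z|$ over finite fittable sets with $\cP(Z)=2^Z$.
\end{definition}

From now on $d=\vcda(\cH,\cG)$. Patterns are \emph{hereditary}: if $A\in\cP(Z)$ and $Y\subseteq Z$, then $A\cap Y\in\cP(Y)$. Hence each set system $\cP(Z)$ has VC dimension at most $d$. The binomial theorem and Sauer's lemma give
\begin{equation}\label{eq:basic}
\min\{d,m\}\ln\tfrac32\le\Lambda(m)\le m\ln\tfrac32,
\qquad
\Lambda(m)\le d\ln\frac{em}{d}\quad\text{if }1\le d\le m.
\end{equation}
We call $(\cH,\cG)$ \emph{nontrivial} if some fittable set of size two has a pattern of size one. Otherwise a single example forces DA to have zero error.

Let $\vco(\cH,\cG)$ be the largest size of a set of instances shattered by hypotheses that are invariant on that set. This is the dimension that governs optimal learning in setting (i) \citep{SMB22}. For a group $\cG$, let $\vcao(\cH,\cG)$ be the largest size of a shattered set whose points lie in distinct orbits. We have
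\[
\vco\le\vcda\le\vcd(\cH),\qquad\text{and for groups,}\qquad\vcda\le\vcao.
\]
The last inequality holds because two examples of a fittable set in the same orbit have the same label, so no hypothesis can fit one and err on the other. If $\cG$ contains only the identity, all these dimensions coincide. In general the gaps are unbounded.

\begin{example}
Let $\cX=\{\pm1,\dots,\pm n\}$ and $\cG x=\{x,-x\}$. If $\cH$ consists of all functions that vanish on the negative integers, then $\vco=0$ and $\vcda=n$. Suppose instead that $\cH$ consists of the zero function and all functions with $h(-x)\ne h(x)$ for every $x$. Then $\vcao=n$ and $\vcda=1$, and DA needs only one example. Thus $\vcao$ does not determine the performance of DA, even for groups.
\end{example}

\section{Main results}\label{sec:results}

\begin{itemize}[leftmargin=*]
\item Invariantly realizable setting
\begin{itemize}[leftmargin=*]
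\item \textbf{The discounted entropy determines the error of DA.} For every nontrivial $(\cH,\cG)$, we have $\eda(m,\delta)=\Theta(\min\{1,(\Lambda(m)+\ln(1/\delta))/m\})$ (Theorem~\ref{thm:tight}).
\item \textbf{The leading constant is one.} If $\vcda$ is finite and $\Lambda$ is unbounded, then $\eda(m,\delta)=(1+o(1))\Lambda(m)/m$ for fixed $\delta$ (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:rates}).
\item \textbf{Ensembles are governed by $\vcda$.} A majority vote of DA learners has error $O((\vcda+\ln(1/\delta))/m)$, and no vote of DA outputs can guarantee a better order (Theorem~\ref{thm:vote}).
\end{itemize}
\item Relaxed realizable and agnostic settings
\begin{itemize}[leftmargin=*]
\item \textbf{Imperfect invariance has a linear cost.} If some hypothesis fits a $1-\eta$ fraction of the distribution, the upper bound grows by $O(\eta)$ (Theorem~\ref{thm:agnostic}).
\end{itemize}
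\item Probabilistic labels
\begin{itemize}[leftmargin=*]
\item \textbf{Invariant patterns determine the minimax rate.} With noise at most $1/4$, the optimal expected excess error is $\Theta(\Lo(m)/m)$, where $\Lo$ counts only patterns of invariant hypotheses (Theorem~\ref{thm:noise}).
\end{itemize}
\end{itemize}

\section{Invariantly realizable setting}\label{sec:inv}

\subsection{The discounted entropy determines the error of DA}

For $1\le d<\infty$, define
\[
\Delta(m)=d\ln\left(e+\frac{\Lambda(m)}{d}\right).
\]
We have $\Delta(m)\ge d$, and $\Delta(m)/\Lambda(m)\to0$ as $\Lambda(m)/d\to\infty$.

\begin{theorem}\label{thm:sharp}
For any $\cH,\cG$ with $1\le d\le m$ and any $\delta\in(0,1/2]$,
\[
\Lambda(m)-10\sqrt{\Lambda(m)\Delta(m)}
\ \le\ m\,\eda(m,\delta)\ \le\
\Lambda(m)+57\Delta(m)+8\ln\frac1\delta .
\]
\end{theorem}

The usual union bound does not give the upper bound, because a hypothesis that neither fits nor errs on one test point is invisible to $\cP$. We instead replace some training examples by fresh examples on which the output errs. The output then defines a pattern of the resulting sample. Summing over all replacements gives
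\[
\E\Big(1+\tfrac12\,\err_\cD(\cA(S))\Big)^m\le e^{\Lambda(m)}.
\]
To obtain the leading constant, we move the discount from $1/2$ towards $1$ and control the cost by orienting 1-inclusion graphs.

For the lower bound, we extract a family of about $e^{\Lambda(m)}$ patterns, each containing one example from each of $k\le2d$ disjoint blocks. We give each block a weight that reflects how much the family branches there. The distribution uses these weights, except that one random pattern gets no mass. This pattern is certainly missed by the sample. The sample carries too little information to identify it, so many other patterns are missed too. Some of them must be far from the deleted pattern, and these have large error. The proof is in Appendix~\ref{app:sharp}.

Combining Theorem~\ref{thm:sharp} with the elementary lower bounds gives a characterization in all parameter ranges, including $d=\infty$.

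\begin{theorem}\label{thm:tight}
There are universal constants $c,\epsilon_0>0$ such that, for any nontrivial $(\cH,\cG)$, any $m\ge1$ and any $\delta\in(0,1/2]$,
\[
c\min\left\{1,\frac{\Lambda(m)+\ln(1/\delta)}{m}\right\}
\le\eda(m,\delta)\le
3\,\frac{\Lambda(m)+\ln(1/\delta)}{m}.
\]
If $d<\infty$ and $0<\epsilon\le\epsilon_0$, then $\cM(\epsilon,\delta)=\Theta\big(\min\{m\ge1:\Lambda(m)+\ln(1/\delta)\le\epsilon m\}\big)$.
\end{theorem}

\begin{corollary}\label{cor:rates}
Fix a nontrivial $(\cH,\cG)$ and $\delta\in(0,1/2]$. Exactly one of the following holds.
\begin{itemize}
\item[(a)] $d=\infty$, and $\eda(m,\delta)\ge1/16$ for all $m$.
\item[(b)] $\Lambda$ is bounded, and $\eda(m,\delta)=\Theta(1/m)$.
\item[(c)] $d<\infty$, $\Lambda(m)\ge\ln(1+m/2)$ for all $m$, and $\eda(m,\delta)=(1+o(1))\Lambda(m)/m$.
\end{itemize}
\end{corollary}

Both statements are proved in Appendix~\ref{app:tight}. For groups, Theorem~\ref{thm:tight} and \eqref{eq:basic} give sample complexity $O((\vcao\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$, improving the factor $\log^3(\vcao/\epsilon)$ in Theorem~1 of \citet{SMB22}. We give three applications. In the first two, $\cG$ contains only the identity.

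\begin{example}[ERM for halfspaces]
Let $\cH$ be the affine halfspaces in $\R^n$, with $n\ge2$ fixed. Given a fittable $Z$, map each $(x,y)\in Z$ to $(2y-1)(x,1)\in\R^{n+1}$. These vectors lie in an open halfspace, so they can be rescaled onto an affine hyperplane. Patterns become subsets of at most $m$ points in $\R^n$ that are cut off by halfspaces. There are $O(m^{\lfloor n/2\rfloor}k^{\lceil n/2\rceil})$ such subsets of size at most $k$ \citep{CS89}. Hence $e^{\Lambda(m)}=O(m^{\lfloor n/2\rfloor})$. Conversely, take $m$ points on the moment curve, all labeled $0$. Any $\lfloor n/2\rfloor$ of them can be cut off. Therefore the worst-case error of ERM is
\[
\big(\lfloor n/2\rfloor+o(1)\big)\frac{\ln m}{m}.
\]
\end{example}

\begin{example}[A fractional constant]
Let $\cX$ consist of the points and the lines of the real plane. Let $\cH$ contain the zero function and the indicators of all pairs $\{p,\ell\}$ with $p\in\ell$. The maximum number of incidences among $m$ points and lines is $\Theta(m^{4/3})$ \citep{ST83}, and every pattern has size at most four. So the worst-case error of ERM is $(4/3+o(1))\ln m/m$.
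\end{example}

\begin{example}[Adversarial training in infinite dimension]
Let $\cH$ be the homogeneous halfspaces of a Hilbert space, with unit normals. For $\|x\|\le1$, let $\cG x$ be the ball of radius $\gamma$ around $x$. For other $x$, let $\cG x$ be the whole space, so that they cannot be natural instances. Fitting an example requires margin at least $\gamma$, and erring requires margin at most $0$. Suppose $\cP(Z)=2^Z$ with $|Z|=k$. Averaging over independent uniform signs $\sigma_i$ gives $k\gamma/2\le\E\|\sum_i\sigma_ix_i\|\le\sqrt k$. Thus $\vcda\le4/\gamma^2$, and DA has error $O((\gamma^{-2}\ln(e+\gamma^2m)+\ln(1/\delta))/m)$. This recovers the realizable margin bound of \citet{LS25}.
\end{example}

\subsection{Ensembles remove the logarithm}

By \eqref{eq:basic}, $\Lambda(m)$ exceeds $d$ by at most a logarithmic factor. Voting removes exactly this excess.

\begin{theorem}\label{thm:vote}
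Let $(\cH,\cG)$ be nontrivial with $d<\infty$, and let $\delta\in(0,1/2]$.
\begin{itemize}[leftmargin=*]
\item For each $m$ there is a list of subsets of $[m]$ with the following property. Run any DA learner on the corresponding subsamples and take a majority vote. For every invariantly realizable distribution, the vote has error $O((d+\ln(1/\delta))/m)$ with probability at least $1-\delta$.
\item For each $m$ there are a DA learner and an invariantly realizable distribution such that, with probability greater than $\delta$, the outputs on all subsamples err on a common set of mass $\Omega(\min\{1,(d+\ln(1/\delta))/m\})$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:vote}, inserts our moment inequality into the induction of \citet{H16a}. At constant confidence, the errors of a single DA learner, of an optimal vote of DA learners, and of the optimal learner of \citet{SMB22} are thus governed by $\Lambda(m)$, $\vcda$ and $\vco$, respectively.

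\section{Relaxed realizable and agnostic settings}\label{sec:agnostic}

When the sample is not fittable, DA needs a loss function. We take the loss used in adversarial training, namely the number of training examples that the hypothesis does not fit. For any distribution $\cD$, let
\[
\eta(\cD)=\inf_{h\in\cH}\ \Pr_{z\sim\cD}(h\text{ does not fit }z).
\]

\begin{theorem}\label{thm:agnostic}
Let $\cH,\cG,\cD$ be arbitrary, and let $\hat h\in\cH$ minimize the number of examples in $S\sim\cD^m$ that it does not fit. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\err_\cD(\hat h)\le13\,\eta(\cD)+\frac{5\Lambda(m)+12\ln(2/\delta)}{m}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:agnostic}, allows training examples to be discarded as well as replaced. A term linear in $\eta(\cD)$ is necessary even if some hypothesis has zero natural error.

\begin{example}
Let $\cX=\{a,a',b,c\}$, and let $\cG$ be generated by exchanging $a$ and $a'$. Let $\cH$ contain the indicators of $\{a'\}$ and $\{b\}$. Give $a,b,c$ the label $0$ and masses $2\eta,\eta,1-3\eta$, where $0<\eta\le1/3$. Then $\eta(\cD)=\eta$. The first hypothesis has zero error but does not fit $(a,0)$. DA therefore converges to the second, whose error is $\eta$.
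\end{example}

\section{Probabilistic labels}\label{sec:noise}

We now require invariance only of the most likely label. A distribution has \emph{bounded noise} if some $h^*\in\cH$ is invariant at almost every $x$ and $\Pr(y\ne h^*(x)\mid x)\le1/4$ almost surely. Let $\cE(m)$ be the infimum, over all learners with $m$ examples, of the worst-case expected excess error $\E[\err_\cD(\hat h)]-\err_\cD(h^*)$ on these distributions.

Define $\Lo$ as in Definitions~\ref{def:patterns} and~\ref{def:lambda}, but use only hypotheses that are invariant at every instance of $Z$. These patterns are also hereditary, and their dimension is $\vco$.

\begin{theorem}\label{thm:noise}
For any $\cH,\cG$ with $\vco(\cH,\cG)\ge2$ and any $m\ge1$, we have $\cE(m)=\Theta(\Lo(m)/m)$.
\end{theorem}

The learner takes an exponentially weighted vote of the labelings that are invariant on both the training instances and the test instance. The lower bound reuses the family built for Theorem~\ref{thm:sharp}. See Appendix~\ref{app:noise}. Without transformations, $\Lo=\Lambda$. So for every class of VC dimension at least two, the worst-case error of noiseless ERM has the same order as the minimax excess error under bounded noise.

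\section{Discussion}

\textbf{Other losses}
The proofs of Theorems~\ref{thm:sharp} and~\ref{thm:tight} use only that fitting and erring are mutually exclusive. They therefore hold for any label space. Defining ``errs'' to mean ``does not fit'' gives the robust risk of adversarial training. Defining the two relations by non-membership and membership in a set gives, for each set system, the worst-case accuracy with which a random sample is an $\epsilon$-net.

\textbf{What is not determined here}
Our results concern the worst tie-breaking rule, and a particular rule can do better. Theorem~\ref{thm:agnostic} is an upper bound and is not tight for every class. We do not determine the leading constant when $\Lambda$ is bounded, and the second-order terms in Theorem~\ref{thm:sharp} do not match.

\appendix

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

For $\theta\in(0,1]$, define $\Lambda_\theta(m)$ by replacing $2^{-|A|}$ with $\theta^{|A|}$ in Definition~\ref{def:lambda}. Thus $\Lambda=\Lambda_{1/2}$. We omit the argument $m$ when it is fixed. We begin with the moment inequality.

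\begin{lemma}[Moment inequality]\label{lem:moment}
Let $\cD$ be invariantly realizable, let $S\sim\cD^m$, and let $\hat h\in\cH$ be any random hypothesis that fits $S$ almost surely. For a fixed set $F$ of examples, put $R=\cD\{z\in F:\hat h\text{ errs on }z\}$. Then for every $\theta\in(0,1]$,
\[
\E(1+\theta R)^m\le\E\sum_{A\in\cP(S),\ A\subseteq F}\theta^{|A|}\le e^{\Lambda_\theta(m)}.
\]
\end{lemma}

\begin{proof}
Write $S=(z_1,\dots,z_m)$, and draw $(z_1',\dots,z_m')\sim\cD^m$ independently of $(S,\hat h)$. For $I\subseteq[m]$, let $S^I$ be obtained from $S$ by replacing $z_i$ with $z_i'$ for each $i\in I$. Call a sequence \emph{$I$-good} if its entries in $I$ belong to $F$, and some hypothesis errs on these entries and fits all the others.

If $z_i'\in F$ and $\hat h$ errs on $z_i'$ for every $i\in I$, then $\hat h$ witnesses that $S^I$ is $I$-good. Since $S^I$ has the same law as $S$,
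\[
\E R^{|I|}\le\Pr(S^I\text{ is $I$-good})=\Pr(S\text{ is $I$-good}).
\]
Multiply by $\theta^{|I|}$ and sum over $I$. The left side becomes $\E(1+\theta R)^m$.

The sample is almost surely fittable. If it is $I$-good, then $A=\{z_i:i\in I\}$ is a pattern contained in $F$. No hypothesis both fits and errs on an example, so $I=\{i:z_i\in A\}$. Thus $I\mapsto A$ is injective, and $\theta^{|I|}\le\theta^{|A|}$.
\end{proof}

The next three lemmas assume $1\le d<\infty$. They use only that patterns are hereditary and have dimension $d$. We need one classical fact. The 1-inclusion graph of a finite set system joins two sets when they differ in exactly one element. If the system has VC dimension at most $d$, this graph can be oriented with all out-degrees at most $d$ \citep{HLW94}.

\begin{lemma}[Changing the discount]\label{lem:discount}
For $0<\theta'\le\theta<1$,
\[
\Lambda_\theta\le\Lambda_{\theta'}+d\ln\frac{\theta/(1-\theta)}{\theta'/(1-\theta')}.
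\]
\end{lemma}

\begin{proof}
Fix a fittable $Z$ with $|Z|\le m$. Let $\Omega\subseteq\{0,1,*\}^Z$ consist of all words obtained from the indicator of a pattern by replacing any set of coordinates with $*$. For $u\in(0,\theta]$, give the letters $1,0,*$ the respective weights
\[
u,\qquad u+1-\theta,\qquad\theta-u.
\]
The weight of a word is the product of the weights of its letters. Let $\Phi(u)$ be the total weight of $\Omega$.

The three letter weights have derivatives $1,1,-1$. Apply the product rule, and group the terms by the differentiated coordinate $z$ and the letters outside $z$. Each nonempty group contains the word with $*$ at $z$, and at least one of the words with $0$ or $1$ at $z$. If it contains just one of the latter two, its contribution is zero. If it contains both, its contribution is the product of the weights outside $z$. This product is at most $1/u$ times the weight of either of the two words.

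The words whose non-$*$ coordinates form a given set $Y$ are the traces of $\cP(Z)$ on $Y$. So the nonzero contributions correspond to the edges of the 1-inclusion graphs of these traces. Orient each graph with out-degrees at most $d$, and charge each edge to its tail. This gives $\Phi'(u)\le d\,\Phi(u)/u$, and hence
\[
\Phi(\theta)\le(\theta/u)^d\,\Phi(u).
\]
By definition, $\Phi(\theta)=\sum_{A\in\cP(Z)}\theta^{|A|}$. Now take $u=(1-\theta)\theta'/(1-\theta')$ and $\rho=u+1-\theta$. The letter weights become $\rho\theta'$, $\rho$ and $1-\rho$. So $\Phi(u)$ is the expectation of $\sum_B(\theta')^{|B|}$, where $B$ ranges over the traces on a random $Y\subseteq Z$ that contains each element independently with probability $\rho$. By heredity, $\Phi(u)\le e^{\Lambda_{\theta'}}$. Substituting the value of $u$ proves the lemma.
\end{proof}

\begin{lemma}[Small patterns suffice]\label{lem:shallow}
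There are a fittable $Z$ with $|Z|\le m$ and an integer $0\le k\le2d$ such that $\cP(Z)$ contains at least $e^{\Lambda-4d}$ patterns of size $k$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:discount} with $\theta=1/2$ and $\theta'=1/9$ gives a set $Z$ with $\sum_{A\in\cP(Z)}9^{-|A|}\ge8^{-d}e^\Lambda$. Patterns of size greater than $2d$ contribute at most
\[
(2/9)^{2d}e^\Lambda\le16^{-d}e^\Lambda\le\tfrac12\,8^{-d}e^\Lambda.
\]
So at least $16^{-d}e^\Lambda$ patterns have size at most $2d$. There are $2d+1\le3^d$ possible sizes, and $48<e^4$.
\end{proof}

A \emph{transversal} of disjoint sets $Z_1,\dots,Z_k$ consists of one element from each. We regard it as a vector in $Z_1\times\dots\times Z_k$.

\begin{lemma}[A regular subfamily]\label{lem:regular}
Suppose $\Lambda\ge5d$. There are a fittable $Z$, an example $z_0\in Z$, an integer $1\le k\le2d$, disjoint sets $Z_1,\dots,Z_k\subseteq Z\setminus\{z_0\}$, nonnegative integers $j_1,\dots,j_k$, and a family $\cF\subseteq\cP(Z)$ of transversals, such that:
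\begin{itemize}
\item[(a)] $|Z_i|\le m/\Lambda$ for every $i$, and $j([k])\le\Lambda$;
\item[(b)] $|\cF|\ge e^{\Lambda-14\Delta}$;
\item[(c)] for every $A\in\cF$ and $J\subseteq[k]$, at most $e^{j(J)+2d}$ members of $\cF$ agree with $A$ outside $J$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with the patterns given by Lemma~\ref{lem:shallow}. There is more than one, so $1\le k<|Z|$. By averaging, some $z_0\in Z$ is absent from at least a $1/(k+1)$ fraction of them. Keep only these patterns.

Let $q=\lfloor m/\Lambda\rfloor$. Since $k\le\Lambda\le m$, we have $q\ge m/(2\Lambda)$ and $kq\le m$. Pad $Z\setminus\{z_0\}$ to size $m$ with dummy elements, and choose $k$ disjoint blocks of size $q$ uniformly at random. A fixed $k$-set is a transversal with probability
\[
\frac{k!\,q^k}{m(m-1)\cdots(m-k+1)}\ge\left(\frac{k}{2e\Lambda}\right)^k.
\]
The function $t\mapsto t\ln(2e\Lambda/t)$ increases on $(0,2\Lambda]$, so
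\begin{equation}\label{eq:loss}
k\ln\frac{2e\Lambda}{k}\le2d\ln\frac{e\Lambda}{d}\le4\Delta.
\end{equation}
Also $\ln(k+1)\le2d$. Hence some choice of blocks has at least $e^{\Lambda-10\Delta}$ transversal patterns. Remove the dummy elements to obtain $Z_1,\dots,Z_k$. Let $\cF_0$ be a family of these transversals with $e^{\Lambda-10\Delta}\le|\cF_0|\le e^\Lambda$.

For $A\in\cF_0$ and $0\le i\le k$, let $n_i(A)$ count the members of $\cF_0$ that share the first $i$ coordinates of $A$. Put
\[
j_i(A)=\left\lfloor\ln\frac{n_{i-1}(A)}{n_i(A)}\right\rfloor .
\]
These are nonnegative integers with sum at most $\ln|\cF_0|\le\Lambda$. By \eqref{eq:loss}, the number of possible vectors $(j_i(A))_{i\in[k]}$ is at most
\[
\binom{\lfloor\Lambda\rfloor+k}{k}\le\left(\frac{2e\Lambda}{k}\right)^k\le e^{4\Delta}.
\]
Let $(j_1,\dots,j_k)$ be a most frequent vector, and let $\cF$ consist of the patterns that have it. This proves (a) and (b).

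Fix the first $i-1$ coordinates of a member of $\cF$. Each possible $i$th coordinate in $\cF$ accounts for more than an $e^{-j_i-1}$ fraction of the members of $\cF_0$ with this prefix. So there are at most $e^{j_i+1}$ possibilities. Choosing the coordinates in order proves (c).
\end{proof}

\begin{proof}[Proof of the upper bound]
Put $L=\ln(1/\delta)$, $\alpha=d/(d+\Lambda)$ and $\theta=1/(1+\alpha)\ge1/2$. Lemma~\ref{lem:discount} gives
\[
\Lambda_\theta\le\Lambda+d\ln(1/\alpha)\le\Lambda+\Delta.
\]
Let $R$ be the error of a DA learner. By Lemma~\ref{lem:moment} and Markov's inequality, with probability at least $1-\delta$,
\[
m\ln(1+\theta R)\le\Lambda_\theta+L.
\]
Work on this event. Since $R\le1$, we have $\ln(1+\theta R)\ge R/3$, and so $R\le3(\Lambda_\theta+L)/m$. If $L\ge\Lambda_\theta$, then $mR^2\le mR\le6L$. Otherwise, Sauer's lemma and the inequality $\ln^2(ex)/x\le4/e$ for $x\ge1$ give
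\[
mR^2\le\frac{36\Lambda_\theta^2}{m}\le\frac{36d^2\ln^2(em/d)}{m}\le54d.
\]
Using $\ln(1+u)\ge u-u^2/2$, we obtain in both cases
\[
\theta mR\le\Lambda+\Delta+27d+4L.
\]
Multiply by $1+\alpha\le2$ and use $\alpha\Lambda\le d\le\Delta$. This gives $mR\le\Lambda+57\Delta+8L$.
\end{proof}

\begin{proof}[Proof of the lower bound]
The claim is trivial if $\Lambda\le100\Delta$, so assume otherwise. Apply Lemma~\ref{lem:regular}, and put
\[
\alpha=\sqrt{23\Delta/\Lambda}<1,\qquad w_i=(1-\alpha)j_i,\qquad W=\sum_iw_i\le(1-\alpha)\Lambda.
\]

\emph{The distributions.}
Define a measure $\nu$ of total mass $1+W/m$ on $Z$. Each element of $Z_i$ gets mass $w_i/m$, and $z_0$ gets the remainder, which is nonnegative by (a). Every $A\in\cF$ has $\nu(A)=W/m$. Therefore the restriction $\cD_A$ of $\nu$ to $Z\setminus A$ is a probability distribution. It is invariantly realizable because $Z$ is fittable.

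Draw $A$ uniformly from $\cF$, and then draw $S\sim\cD_A^m$. Let $V(S)=\{B\in\cF:B\cap S=\emptyset\}$. For $B\in\cF$, let $h_B$ witness the pattern $B$, and let $J(A,B)$ be the set of coordinates in which $A$ and $B$ differ. If $B\in V(S)$, then $h_B$ fits $S$. Moreover,
\begin{equation}\label{eq:error}
\err_{\cD_A}(h_B)=\cD_A(B)=\frac{(1-\alpha)\,j(J(A,B))}{m}.
\end{equation}

\emph{Many patterns are missed.}
The probability of a pair $(A,S)$ is $\nu^m(S)/|\cF|$ if $A\in V(S)$, and zero otherwise. Let $s=e^{\alpha\Lambda-14\Delta}/8$. By (b),
\[
\Pr(|V(S)|\le s)
=\frac1{|\cF|}\sum_{S:\,|V(S)|\le s}|V(S)|\,\nu^m(S)
\le\frac{s(1+W/m)^m}{|\cF|}
\le\frac{se^W}{|\cF|}\le\frac18.
\]

\emph{Few of them are close to $A$.}
Call $B$ \emph{close} if $j(J(A,B))\le(1-\alpha)\Lambda$. Given $A$, a pattern with $J(A,B)=J$ belongs to $V(S)$ with probability $(1-\cD_A(B))^m\le e^{-(1-\alpha)j(J)}$. By (c), the expected number of close patterns in $V(S)$ is at most
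\[
\sum_{J:\,j(J)\le(1-\alpha)\Lambda}e^{j(J)+2d}\,e^{-(1-\alpha)j(J)}
\le2^{2d}e^{2d+\alpha(1-\alpha)\Lambda}
\le e^{4\Delta+\alpha\Lambda-23\Delta}.
\]
By Markov's inequality, their number exceeds $s$ with probability at most $8e^{-5\Delta}<1/8$.

\emph{Conclusion.}
With probability at least $3/4$, the set $V(S)$ contains a pattern that is not close. By averaging, this holds for some fixed $A$. Consider the DA learner that returns a fitting hypothesis with the largest error under $\cD_A$. By \eqref{eq:error}, with probability at least $3/4>\delta$ its error is at least
\[
\frac{(1-\alpha)^2\Lambda}{m}\ge\frac{\Lambda-2\sqrt{23\Lambda\Delta}}{m}\ge\frac{\Lambda-10\sqrt{\Lambda\Delta}}{m}.\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:tight} and Corollary~\ref{cor:rates}}\label{app:tight}

Throughout, $L=\ln(1/\delta)\ge\ln2$.

\begin{proof}[Proof of the error bounds]
The upper bound follows from Lemma~\ref{lem:moment} with $\theta=1/2$, Markov's inequality, and $\ln(1+R/2)\ge R/3$.

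For the lower bound we add two standard constructions \citep{BEHW89,EHKV89}. By nontriviality, there is a fittable $\{z_0,z_1\}$ with the pattern $\{z_1\}$. Give $z_1$ mass $p=\frac12\min\{1,L/m\}$ and give $z_0$ the rest. Since $p<1-e^{-L/m}$, the sample misses $z_1$ with probability greater than $\delta$. A DA learner may then err on $z_1$. Hence
\begin{equation}\label{eq:confidence}
\eda(m,\delta)\ge\tfrac12\min\{1,L/m\}.
\end{equation}
Next suppose $n=\min\{d-1,m\}\ge1$, and take a fittable set of size $n+1$ on which all patterns occur. Give $n$ of its examples mass $1/(8m)$ each, and give the last one the rest. By Markov's inequality, with probability at least $3/4$ the sample misses at least $n/2$ of the light examples. A DA learner may err on all of these. Hence
\begin{equation}\label{eq:dimension}
\eda(m,\delta)\ge\frac{\min\{d-1,m\}}{16m}.
\end{equation}
If $d>m$, then \eqref{eq:dimension} proves the claim. If $d\le m$ and $\Lambda\ge400\Delta$, Theorem~\ref{thm:sharp} gives $\eda\ge\Lambda/(2m)$, which we combine with \eqref{eq:confidence}. In the remaining case $\Lambda/d<400\ln(e+\Lambda/d)$. Then $\Lambda=O(d)$, and \eqref{eq:confidence} and \eqref{eq:dimension} suffice.
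\end{proof}

\begin{proof}[Proof of the sample complexity formula]
Let $m\ge2d$, and let $K$ be a positive integer. Apply Lemma~\ref{lem:shallow} at size $Km$ to obtain $Z$ and $k$. A uniformly random subset of $Z$ of size $\min\{m,|Z|\}$ contains any given $k$-set with probability at least $\binom mk/\binom{Km}k\ge(eK)^{-k}$. By heredity,
\[
\Lambda(m)\ge\Lambda(Km)-4d-2d\ln(2eK).
\]
Put $\phi(m)=(\Lambda(m)+L)/m$. Together with \eqref{eq:basic}, this gives
\begin{equation}\label{eq:regularity}
\phi(Km)\le\frac{C\ln(eK)}{K}\,\phi(m)\qquad(m\ge2d)
\end{equation}
for a universal $C$. Also by \eqref{eq:basic}, $\phi(m)\le1/5$ implies $m\ge2d$. We may assume $c\le1$, and we take $\epsilon_0=c/5$.

If $\phi(m)\le\epsilon$, then \eqref{eq:regularity} gives $\eda(Km,\delta)\le3\phi(Km)\le\epsilon$ for a universal $K$. Conversely, if $\eda(m,\delta)\le\epsilon$, then $\phi(m)\le\epsilon/c$, and \eqref{eq:regularity} gives $\phi(Km)\le\epsilon$ for a universal $K$.
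\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
If $d=\infty$, then $\Lambda$ is unbounded and \eqref{eq:dimension} gives (a). If $\Lambda$ is bounded, Theorem~\ref{thm:tight} gives (b).

Suppose that $d<\infty$ and $\Lambda$ is unbounded. Since $\Lambda$ is nondecreasing, $\Delta(m)=o(\Lambda(m))$, and Theorem~\ref{thm:sharp} gives the asymptotic formula. By Lemma~\ref{lem:shallow}, there are arbitrarily large families of patterns of a common size $k\le2d$. For $m\ge2$, any family of more than $k!(m-1)^k$ sets of size $k$ contains $m$ sets whose pairwise intersections are all equal \citep{ER60}. From each of these $m$ sets, choose an element outside the common intersection. On the chosen elements every singleton is a pattern, so $\Lambda(m)\ge\ln(1+m/2)$. For $m=1$, use \eqref{eq:basic}.
\end{proof}

\section{Proof of Theorem~\ref{thm:vote}}\label{app:vote}

\begin{proof}[Proof of the upper bound]
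We first localize Lemma~\ref{lem:moment}. Let $S\sim\cD^n$, and suppose $\cD(F)\le b/n$ with $b\ge d$. Let $N$ be the number of draws in $F$. With $\theta=1$, Sauer's lemma gives
\[
\E(1+R)^n\le\E\sum_{i\le d}\binom Ni\le\sum_{i\le d}\frac{b^i}{i!}\le\left(\frac{eb}{d}\right)^d.
\]
Since $\ln(1+R)\ge R/2$, with probability at least $1-\delta$,
\begin{equation}\label{eq:local}
R\le\frac2n\left(d\ln\frac{eb}{d}+\ln\frac1\delta\right).
\end{equation}

By discarding examples, assume that the sample size is a power of $4$. Fix a DA learner $\cA$. Following \citet{H16a}, define a list $\cL(S,T)$ of hypotheses recursively, where unions of samples mean concatenation. If $|S|=1$, the list contains only $\cA(S\cup T)$. Otherwise, split $S$ into equal parts $S_0,S_1,S_2,S_3$, and concatenate the three lists
\[
\cL_i=\cL\Big(S_0,\ T\cup\bigcup_{j\in[3]\setminus\{i\}}S_j\Big),\qquad i\in[3].
\]
The learner takes a majority vote of $\cL(S,\emptyset)$. Let $F(S,T)$ be the set of examples on which at least half of $\cL(S,T)$ err.

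Let $h^*$ witness invariant realizability, and set $C=1200$. We prove the following by induction on $n=|S|$. For every fixed $T$ that $h^*$ fits and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cD(F(S,T))\le C\,\frac{d+\ln(1/\delta)}{n}.
\]
The case $n=1$ is trivial. For the induction step, put $L'=\ln(6/\delta)$, and let $F_i$ be the set on which at least half of $\cL_i$ err. By induction, conditionally on $S_1,S_2,S_3$, we have $\cD(F_i)\le C(d+L')/(n/4)$ except with probability $\delta/6$.

The set $F_i$ is independent of $S_i$, and every hypothesis in the other two lists fits $S_i$. Let $R_i$ be the largest error mass inside $F_i$ among those hypotheses. Condition on everything but $S_i$, and apply \eqref{eq:local} with $n/4$ examples and $b=C(d+L')$. Except with a further probability $\delta/6$,
\[
R_i\le\frac8n\left(d\ln\frac{eC(d+L')}{d}+L'\right)\le\frac8n\big(d\ln(eC)+2L'\big).
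\]
Every $z\in F(S,T)$ lies in some $F_i$, and at least a quarter of the hypotheses in the other two lists err on $z$. Therefore, with probability at least $1-\delta$,
\[
\cD(F(S,T))\le4(R_1+R_2+R_3)\le\frac{96}{n}\big(d\ln(eC)+2L'\big)\le C\,\frac{d+\ln(1/\delta)}{n}.
\]
The last step uses $d\ge1$ and $96(\ln(eC)+2\ln6)\le C$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Use the distribution from \eqref{eq:confidence} or \eqref{eq:dimension}, whichever gives the larger bound. In the first case, let the DA learner err on $z_1$ whenever $z_1$ is absent from its input. In the second, let it err on every light example absent from its input. An example missing from the sample is missing from every subsample, so all outputs err on it.
\end{proof}

\section{Proof of Theorem~\ref{thm:agnostic}}\label{app:agnostic}

\begin{proof}
Fix $h^*\in\cH$. Let $F$ be the set of examples that it fits, and put $\eta=1-\cD(F)$. Let $N$ count the entries of $S=(z_1,\dots,z_m)$ outside $F$. Call an index $i$ \emph{bad} if $z_i\notin F$ or $\hat h$ does not fit $z_i$. Since $\hat h$ minimizes the loss, at most $2N$ indices are bad. Put $R=\cD\{z\in F:\hat h\text{ errs on }z\}$, so that $\err_\cD(\hat h)\le\eta+R$.

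Draw an independent sample $(z_1',\dots,z_m')$. Consider pairs of index sets $I\subseteq K\subseteq[m]$, and give each pair the weight $2^{-m}2^{-|I|}$. Call a pair \emph{valid} if no index in $K\setminus I$ is bad, and for each $i\in I$ we have $z_i'\in F$ and $\hat h$ errs on $z_i'$. Let $U$ be the total weight of valid pairs.

Given $S$, the expectation of $U$ factors over the indices. A bad index contributes $1/2+R/4$, and any other index contributes $1+R/4$. Thus
\[
\E[U\mid S]\ge4^{-N}(1+R/4)^m.
\]
Now fix $K$. If $(I,K)$ is valid, consider the sequence with entries $z_i'$ for $i\in I$ and $z_i$ for $i\in K\setminus I$. It lies in $F$, and it is $I$-good in the sense of the proof of Lemma~\ref{lem:moment}. Unconditionally, this sequence has the same law as $(z_i)_{i\in K}$. Every sequence in $F$ is fittable. Exactly as in that proof,
\[
\sum_{I\subseteq K}2^{-|I|}\Pr((I,K)\text{ is valid})\le e^{\Lambda(m)}.
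\]
Averaging over $K$ gives $\E[4^{-N}(1+R/4)^m]\le e^{\Lambda(m)}$. Also $\E e^N\le e^{(e-1)\eta m}$. By Markov's inequality, with probability at least $1-\delta$ we have both
\[
m\ln(1+R/4)\le\Lambda(m)+N\ln4+\ln\frac2\delta
\qquad\text{and}\qquad
N\le(e-1)\eta m+\ln\frac2\delta.
\]
Since $\ln(1+R/4)\ge R/5$, it follows that
\[
R\le12\eta+\frac{5\Lambda(m)+12\ln(2/\delta)}{m}.
\]
Finally, choose a sequence of hypotheses $h^*$ with $\eta\downarrow\eta(\cD)$ and use continuity of probability.
\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

In this section $d=\vco$, and $\cP,\Lambda,\Lambda_\theta,\Delta$ refer to invariant patterns. In particular, $\Lambda=\Lo$. The bounds \eqref{eq:basic} and Lemmas~\ref{lem:discount}--\ref{lem:regular} apply unchanged. Under bounded noise, the excess error of a predictor $f$ lies between $\frac12\Pr(f(x)\ne h^*(x))$ and $\Pr(f(x)\ne h^*(x))$.

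\begin{proof}[Proof of the upper bound]
By \eqref{eq:basic}, we may assume $d\le m$. Given the sample and a test instance $x_{m+1}$, let $\cV\subseteq\{0,1\}^{m+1}$ be the set of labelings of $x_1,\dots,x_{m+1}$ by hypotheses that are invariant at all these instances. Give weight $3^{-t/2}$ to a labeling with $t$ training mistakes, and predict the weighted majority of the last coordinate. If $\cV$ is empty, predict $0$. Almost surely, $\cV$ contains the labeling $v^*$ of $h^*$.

For the analysis, also draw the test label. Let $M(v)$ count the mistakes of $v$ on all $m+1$ labels, and let $Q(v)\propto3^{-M(v)/2}$ be a distribution on $\cV$. The learner's normalized weights are at most $\sqrt3\,Q(v)$. Write $|v-v^*|$ for Hamming distance. By exchangeability, the prediction differs from $h^*(x_{m+1})$ with probability at most
\[
\frac{2\sqrt3}{m+1}\,\E\sum_{v\in\cV}Q(v)\,|v-v^*|.
\]
We have $Q(v)\le3^{-(M(v)-M(v^*))/2}$. Given the instances, the labels are independent. So the conditional expectation of $Q(v)$ is at most
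\[
\left(\tfrac34\cdot3^{-1/2}+\tfrac14\cdot3^{1/2}\right)^{|v-v^*|}=(\sqrt3/2)^{|v-v^*|}.
\]
Distinct labelings define distinct patterns on the examples $(x_i,h^*(x_i))$, and the pattern of $v$ has size at most $|v-v^*|$. Let $\kappa=0.9/(\sqrt3/2)>1$. Jensen's inequality and Lemma~\ref{lem:discount} give
\[
\ln\kappa\cdot\E\sum_vQ(v)|v-v^*|
\le\ln\E\sum_vQ(v)\kappa^{|v-v^*|}
\le\Lambda_{0.9}(m+1)\le\Lambda(m+1)+d\ln9.
\]
A pattern extends to one more example in at most two ways, so $\Lambda(m+1)\le\Lambda(m)+\ln\frac32$. By \eqref{eq:basic}, the right side is $O(\Lambda(m))$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Take $n+1$ instances shattered by invariant hypotheses, where $n=\min\{d-1,m\}$. Give $n$ of them mass $1/(8m)$ each and the last one the rest, and choose their noiseless labels uniformly. Each light instance is unseen with probability at least $7/8$. Hence $\cE(m)=\Omega(\min\{d,m\}/m)$. This proves the claim if $d>m$ or $\Lambda<72\Delta$, since then $\Lambda=O(\min\{d,m\})$.

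Otherwise, apply Lemma~\ref{lem:regular}. Give each instance in $Z_i$ mass $j_i/(4m)$, and give the instance of $z_0$ the rest. For $A\in\cF\cup\{\emptyset\}$, let $h_A$ be an invariant hypothesis witnessing $A$. Let $\cD_A$ have this marginal and the labels of $h_A$, each flipped with probability $1/4$. For $A\in\cF$,
\[
\mathrm{KL}(\cD_A^m\,\|\,\cD_\emptyset^m)=\frac{j([k])}{4}\cdot\frac{\ln3}{2}\le0.14\Lambda.
\]
So if $A$ is uniform in $\cF$ and $S\sim\cD_A^m$, the mutual information satisfies $I(A;S)\le0.14\Lambda$.

Say that a predictor is \emph{accurate} for $A$ if it disagrees with $h_A$ on mass at most $\Lambda/(16m)$. The hypotheses $h_A$ and $h_B$ disagree on mass $j(J(A,B))/(2m)$. Thus if one predictor is accurate for both $A$ and $B$, then $j(J(A,B))\le\Lambda/4$. By (b) and (c) of Lemma~\ref{lem:regular}, any fixed predictor is accurate for at most a fraction
\[
p=\frac{2^{2d}e^{\Lambda/4+2d}}{e^{\Lambda-14\Delta}}\le e^{-3\Lambda/4+18\Delta}\le e^{-\Lambda/2}
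\]
of $\cF$. By Fano's inequality, the output of any learner is accurate for $A$ with probability at most
\[
\frac{I(A;S)+\ln2}{\ln(1/p)}\le0.28+\frac{2\ln2}{\Lambda}<\frac12.
\]
Its expected excess error, averaged over $A$, is therefore at least $\Lambda/(64m)$.
\end{proof}

\end{document}
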